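# The First-Order Capacity of Type-Based Unsourced Multiple Access with Two-Level Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Gaussian random-coding bound for type-based unsourced multiple access can be improved for two-level types. In such a type, $L$ popular messages are sent by $d$ users each, and the remaining fraction $\tau$ of the users send distinct messages. We consider a common deterministic encoder of power $P$, a total variation target $\epsilon>\tau$, and the limit of large blocklength followed by large $d$ and $L$. We prove converse and achievability bounds that match to first order whenever $LP$ scales as $d^\gamma$ with $\gamma>-2$. Apart from a factor $(1-\tau)/(1-\epsilon)$, the optimal sum rate of the popular messages stays at $\frac12\log d$ for $1/d\le LP\le d$, equals $\frac12\log(LP)$ for $d\le LP\le d^2$, and equals $\frac16\log(d^4LP)$ thereafter. At any fixed multiple of the plateau rate larger than one, a lattice-based codebook needs an energy per bit polynomial in $d$, whereas i.i.d. Gaussian codebooks need $e^{\Omega(d\log d)}$ under every decoder.

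## I. Introduction

In many sensing and aggregation tasks, a receiver needs to know which values are being reported and how often, but not by whom. The unsourced multiple access (UMA) model [1] captures the anonymity by giving all users one codebook. Type-based UMA (TUMA) [2], which builds on [3], also lets several users send the same message, and asks the receiver for the empirical distribution, or type, of the messages.

Krishnan, Okumus, Ngo, and Durisi [4] derived an achievability bound for TUMA over the Gaussian channel, with the error measured in total variation. Their bound uses i.i.d. Gaussian codewords and comes without a converse. Related work treats a common alarm message drawn from a separate message set [5], [6], and count estimation with orthogonal codewords [7]. We know of no published converse for the model of [4].

Two features of that model make the best codebook unclear. First, multiplicities act as *integer* channel gains, which the users do not know. Second, total variation allows the receiver to ignore rare messages. These then act as noise, and the noise is made of codewords from the same codebook as the signal. The codebook thus shapes both.

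*Contributions:* We study the simplest types having both features: $L$ messages of multiplicity $d$, together with singletons that account for a constant fraction of the users, smaller than the error target. For large blocklength, and then large $d$ and $L$, Theorem 1 gives the capacity to first order. The capacity has a plateau, along which multiplying the power by $d^2$ brings no first-order gain to any code. It then grows again, eventually with one third of the slope available without singletons. Theorem 2 shows that i.i.d. Gaussian codebooks cannot exceed the plateau by a constant factor until the power is exponential in $d\log d$. Above the plateau, the energy predicted by any Gaussian random-coding bound can therefore be reduced exponentially, and we find the exact exponent of the optimum.

The achievability bound borrows interference alignment on signal levels from [8], [9]. That integer gains limit alignment was shown for interference channels in [10], [11], through inequalities for sums of dilates (see also [12], [13]). The main work here is in the converse, which needs the exact leading constants for codebooks of arbitrary dimension.

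*Notation:* Logarithms are natural unless marked otherwise, and $[n]=\{1,\dots,n\}$. We write $\mathsf I$ for the identity matrix and $\preceq$ for the semidefinite order. The vector $Z_\Gamma\sim\mathcal N(0,\Gamma)$ is independent of everything else, with $Z_t=Z_{t\mathsf I}$ and $Z=Z_1$. We set $F_A(\Gamma)=I(A;A+Z_\Gamma)$ and $F_A(t)=F_A(t\mathsf I)$. Given $X$, we let $S_k$ be a sum of $k$ independent copies of $X$, independent of $X$. Finally, $u(v)=\frac12\log(2\pi e(v+1/12))$.

## II. System Model

There are $M$ possible messages and $K_{\rm a}=Ld+T$ active users, where $d\ge2$ and $L,T\ge1$. The $M_{\rm a}=L+T$ active messages $W_1,\dots,W_{M_{\rm a}}$ are distinct. Each of the first $L$ is *popular* and is sent by $d$ users. The other $T$ are *singletons*. Over $N$ channel uses, the receiver observes

$$Y=d\sum_{i\le L}\xi(W_i)+\sum_{i>L}\xi(W_i)+Z, \tag{1}$$

where $\xi$ is the common encoder. Let $\boldsymbol n\in\mathbb N_0^M$ be the vector of message multiplicities. It belongs to the set $\mathfrak P$ of nonnegative integer vectors with $M_{\rm a}$ nonzero entries and sum $K_{\rm a}$.

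The code may depend on the profile $(L,d,T)$. The active messages are drawn uniformly without replacement from $[M]$. Some such averaging is needed for a converse, since a decoder tailored to one fixed $\boldsymbol n$ could simply output it. The random-coding bound of [4] is unaffected, because it is invariant under relabeling.

**Definition 1 (TUMA Code [4]).** An $(M,N,P,\epsilon)$ code is a pair of maps $\xi:[M]\to\mathbb R^N$ and $\psi:\mathbb R^N\to\mathfrak P$ such that $\|\xi(m)\|^2\le NP$ for all $m$ and

$$\mathbb E\big[\|\boldsymbol n-\psi(Y)\|_1\big]/(2K_{\rm a})\le\epsilon .$$

The capacity $C(P)$ is the supremum of the rates $R$ for which codes with $M\ge e^{NR}$ exist for all large $N$.

We define $C_{\rm G}(P)$ in the same way for the *Gaussian ensemble*. Here the codewords are i.i.d. $\mathcal N(0,P'\mathsf I)$ with $P'\le P$ and are not truncated, the decoder is arbitrary, and the error is averaged over the codebook. The proof in [4] bounds this average and then adds a penalty for power violations. No refinement of its error analysis or of its decoder can certify a rate above $C_{\rm G}(P)$.

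## III. Converse and Achievability Bounds for TUMA

Define

$$\Phi(\gamma)=\min\Big\{\gamma+2,\ \max\{1,\gamma\},\ \frac{\gamma+4}{3}\Big\}=
\begin{cases}\gamma+2,&-2<\gamma\le-1,\\ 1,&-1\le\gamma\le1,\\ \gamma,&1\le\gamma\le2,\\ (\gamma+4)/3,&\gamma\ge2.\end{cases} \tag{2}$$

**Theorem 1 (First-Order Capacity).** Fix $0<\tau<\epsilon<1$ and let $\kappa=(1-\tau)/(1-\epsilon)$. Consider profiles with $d\to\infty$, $T/K_{\rm a}\to\tau$, and $L\to\infty$ at an arbitrary speed.

1. If $LP=d^{\gamma+o(1)}$ for a fixed $\gamma>-2$, then
$$L\,C(P)=\big(\kappa\,\Phi(\gamma)+o(1)\big)\,\tfrac12\log d .$$
2. The lower and upper limits of $L\,C(P)/(\frac12\log P)$ as $P\to\infty$ both converge to $\kappa/3$ as $d\to\infty$.

Without the assumption $L\to\infty$, the upper bounds remain valid, and the lower bounds hold with $\kappa$ replaced by $1$.

**Theorem 2 (Gaussian Ensemble).** For every profile, every $P>0$, and every $\epsilon<1$, with $\kappa_d=(1-T/K_{\rm a})/(1-\epsilon)$,

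$$C_{\rm G}(P)\le\max\left\{\frac{\log(1+TP)}{2T},\ \frac{\kappa_d}{2L}\left[\log\Big(1+\frac{Ld^2}{T}\Big)+\frac{\log(1+TP)}{d}\right]\right\}. \tag{3}$$

The usual converse, which reveals the singletons to the receiver, gives only the term $\gamma+2$ in (2). The other two terms require showing that an informative codebook necessarily produces harmful interference.

For the plateau, we show that a sum of many codewords is smooth in every direction in which one codeword carries information. This is in the spirit of Hochman's inverse theorem [14], but our error terms must be linear in the dimension.

The slope $1/3$ has an arithmetic origin. Suppose the popular messages add up to an integer digit of spread $\sqrt d$. The singletons then add up to a digit of spread about $d$. After multiplication by $d$, the popular digit sits just above this interference. A range of $d^{3/2}$ is thus spent to convey $\sqrt d$ values. We show that no codebook does better.

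### Proof of Theorem 1

We first state four lemmas, whose proofs are in the appendices. Lemma 1 turns the total variation constraint into a constraint on mutual information.

**Lemma 1.** Take an $(M,N,P,\epsilon)$ code with $M>M_{\rm a}$. Let $Y$ be given by (1) with *independent* uniform messages, and let $X=\sum_{i\le L}\xi(W_i)$. Then

$$K_{\rm a}\Big(1-\epsilon-\frac{M_{\rm a}^2}{M}\Big)\log\frac{M}{M_{\rm a}}\le d\,I(X;Y)+\frac N2\log(1+TP)+K_{\rm a}\log2 .$$

The same holds for the Gaussian ensemble, with $I(X;Y)$ conditioned on the codebook.

In the next two lemmas, $X$ is any finitely supported random vector in $\mathbb R^N$ with $\operatorname{tr}\operatorname{Cov}(X)\le NQ$. Furthermore, $d\ge\alpha\ge16$ are integers, and

$$\mathcal I=I(X;\,dX+S_\alpha+Z).$$

The implied constants are absolute.

**Lemma 2.** We have

$$\mathcal I\le\frac N2\log\Big(\frac{d^2}{\alpha}\Big(1+\frac Q\alpha\Big)\Big)+O(N\log\log\alpha).$$

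**Lemma 3.** There is a number $\delta=\delta(d,\alpha)=O\big((1+\log(d/\alpha))/\sqrt{\log\alpha}\big)$ such that, if $\delta\le1$,

$$(3-\delta)\,\mathcal I\le\frac N2\log(d^2+d^4Q)+O(N).$$

The last lemma supplies the input distribution. For a centered random vector $U\in\mathbb R^b$ with $0<\mathbb E\|U\|^2<\infty$, let $\phi_{s,t}$ be the density of $d\sum_{i\le s}U_i+\sum_{i\le t}U_i'+Z$, where the $U_i,U_i'$ are independent copies of $U$. Then

$$\iota(s,t)=\big(h(\phi_{s,t})-h(\phi_{0,t})\big)/b$$

is the information per channel use about $s$ popular inputs in the presence of $t$ singletons.

**Lemma 4.** Let $\ell$, $q$, and $b\le r$ be positive integers. Set $a=T/\ell$ and $\nu=\lceil d^{3/(2b)}\rceil$. There is a centered $U\in\mathbb R^b$ with

$$\frac{\ell}{b}\,\mathbb E\|U\|^2\le\frac1d+\frac rb\,dq\,(\nu+1)^{2(r-b)} \tag{4}$$

and

$$\begin{aligned}\iota(\ell,T)\ge{}&\frac12\log\Big(1+\frac{d^2}{d+a}\Big)+\frac rb\Big[\frac12\log(2\pi q)-u\Big(\frac{aq}{d^2}\Big)\Big]\\&-u\Big(1+\frac{d+a}{d^2}\Big)-\frac{r-b}{b}\,u\Big(\frac{(d^2+a)q}{d^3}\Big).\end{aligned} \tag{5}$$

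For $q\le d$ and $a=O(d)$, this is at least $\frac12\log d+\frac r{2b}\log q-O(r/b)$.

*1) Converse:* Let $X$ be as in Lemma 1, so that we may take $Q=LP$. Set $\alpha=\min\{d,\lfloor T/L\rfloor\}=\Theta(d)$. Grouping $\alpha L$ singletons into groups of size $L$ writes $Y$ as $dX+S_\alpha+Z$ plus an independent term. Hence $I(X;Y)\le\mathcal I$. Dividing Lemma 1 by $Nd$, we find that every achievable rate satisfies

$$LR\le\kappa_d\Big[\limsup_{N\to\infty}\frac{I(X;Y)}{N}+\frac{\log(1+TP)}{2d}\Big]. \tag{6}$$

In part 1, the last term is $o(1)$. The bound $\mathcal I\le\frac N2\log(1+d^2Q)$, Lemma 2, and Lemma 3 give the three terms of (2). In part 2, Lemma 3 bounds the upper limit by $\kappa_d(1/(3-\delta)+1/d)$, which tends to $\kappa/3$.

*2) Codebook Generation:* Fix the profile, an integer $\ell\in[L]$, a probability $\theta$, a centered $U$ with $0<\mathbb E\|U\|^2<bP$, and a rate $0<R<\iota(\ell,T)/\ell$. Let $M=\lceil e^{NR}\rceil$. We may assume that $b$ divides $N$, by leaving fewer than $b$ channel uses idle.

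Independently for each message $m$, the codeword $c_m$ consists of i.i.d. copies of $U$ with probability $\theta$. Otherwise the message is *muted* and $c_m=0$. Muting is the familiar way to spend an error allowance under a per-user criterion (cf. [1]).

The encoder sends zero in place of a codeword that violates the power constraint. This affects an active message with vanishing probability, so we ignore it below.

*3) Decoder:* Write $c(\mathcal A)=\sum_{m\in\mathcal A}c_m$, and extend $\phi_{s,t}$ to $\mathbb R^N$ as a product density. A set $\mathcal A$ of at most $\ell$ unmuted messages is *accepted* if, for some $t\in\{0,\dots,T\}$,

$$\frac{\phi_{0,t}\big(Y-d\,c(\mathcal A)\big)}{\phi_{|\mathcal S|,t}\big(Y-d\,c(\mathcal A\setminus\mathcal S)\big)}>NM^{|\mathcal S|}\quad\text{for all nonempty }\mathcal S\subseteq\mathcal A. \tag{7}$$

The decoder keeps each message $m$ that lies in an accepted set and satisfies $\langle Y,c_m\rangle>\frac{d+1}{2}\|c_m\|^2$. It gives these messages multiplicity $d$ and completes the output arbitrarily to an element of $\mathfrak P$. If more than $L$ messages are kept, the output is arbitrary.

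*4) Error Analysis:* Condition on the active messages and on the muting pattern. Suppose that the inactive members of $\mathcal A$ form a nonempty set $\mathcal S$. Then $c(\mathcal S)$ is independent of $(Y,c(\mathcal A\setminus\mathcal S))$, so the ratio in (7) has mean one. By Markov's inequality and the union bound, an inactive message lies in an accepted set with probability at most $(T+1)2^{M_{\rm a}}\ell/N\to0$.

Now let $\mathcal A$ be the set of unmuted popular messages and $t$ the number of unmuted singletons. Assume $|\mathcal A|\le\ell$. We use the following inequality, valid for independent summands and for both discrete and differential entropy [13, Th. 3]:

$$H(A+B+B')-H(A+B)\le H(A+B')-H(A). \tag{8}$$

It shows that $\iota(s,t)$ is concave in $s$ and nonincreasing in $t$. Since $\iota(0,t)=0$, we get $\iota(s,t)\ge(s/\ell)\,\iota(\ell,T)>sR$ for $1\le s\le\ell$.

The logarithm of the ratio in (7), divided by $N$, converges in probability to $\iota(|\mathcal S|,t)$. So $\mathcal A$ is accepted with probability tending to one. Also, $\langle Y,c_m\rangle/\|c_m\|^2\to n_m$ for every unmuted active message. The decoder therefore keeps exactly $\mathcal A$, and the total variation is then at most $1-d|\mathcal A|/K_{\rm a}$.

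Since $|\mathcal A|\sim\mathrm{Bin}(L,\theta)$, and some codebook is at least as good as the average,

$$1-\frac d{K_{\rm a}}\mathbb E\big[|\mathcal A|\,\mathbb 1\{|\mathcal A|\le\ell\}\big]<\epsilon\quad\Longrightarrow\quad C(P)\ge\frac{\iota(\ell,T)}{\ell}. \tag{9}$$

*5) Choice of Parameters:* With $\theta=1$ and $\ell=L$, the condition in (9) reads $T/K_{\rm a}<\epsilon$, which holds for large $d$.

If $L\to\infty$, take instead $1/\kappa<\theta<\theta'<1$ and $\ell=\lceil\theta'L\rceil$. The left side of the condition tends to $1-(1-\tau)\theta<\epsilon$, and $L/\ell\to1/\theta'$, which can be made arbitrarily close to $\kappa$.

In both cases, $\ell=\Theta(L)$ and $a=\Theta(d)$. For part 1, it remains to make $2\iota(\ell,T)/\log d$ approach $\Phi(\gamma)$.

- For $\gamma\le1$, take $U\sim\mathcal N(0,P/2)$. Then $2\iota(\ell,T)=\log\big(1+\frac{d^2\ell P}{2+TP}\big)=(\min\{\gamma+2,1\}+o(1))\log d$.
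- For $1<\gamma\le2$, use Lemma 4 with $b=r=1$ and $q=\lceil d^{\gamma'-1}\rceil$, where $1<\gamma'<\gamma$. The right side of (4) is $O(d^{\gamma'})=o(\ell P)$, and $2\iota(\ell,T)\ge\gamma'\log d-O(1)$. Let $\gamma'\uparrow\gamma$.
- For $\gamma>2$, take $q=d$ and fixed $r,b$ with $1\le r/b<(\gamma+1)/3$. The right side of (4) is $O(d^{3r/b-1})=o(\ell P)$, and $2\iota(\ell,T)\ge(1+r/b)\log d-O(1)$. Let $r/b\uparrow(\gamma+1)/3$.

For part 2, take $b=1$, $q=d$, and the largest $r$ for which the right side of (4) is below $\ell P$. As $P\to\infty$, we have $r\sim\log P/(2\log(\nu+1))$. The lower limit of $\iota(\ell,T)/(\frac12\log P)$ is thus at least $(\frac12\log d-O(1))/\log(\nu+1)$, which tends to $1/3$. ∎

### Proof of Theorem 2

We may assume $P'=P$, because the decoder can add noise. Let $R>R_0=\frac1{2T}\log(1+TP)$ be achievable. Draw the messages independently, denote the codebook by $\mathcal C$, and let $Y'=Y-dX$. By the chain rule and the maximum-entropy bound,

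$$I(X;Y|\mathcal C)\le\frac N2\log\big(1+(T+Ld^2)P\big)-I(W_{L+1},\dots,W_{M_{\rm a}};Y'|\mathcal C). \tag{10}$$

Fix $0<R'<R_0$ and partition $[M]$ into cells with between $\lceil e^{NR'}\rceil$ and $2\lceil e^{NR'}\rceil$ elements. The cells of the singletons are functions of their messages, so conditioning on these cells can only decrease the last mutual information in (10).

Since $R'<R$, the cells are distinct with probability tending to one. In that case, $Y'$ is the output of an ordinary $T$-user Gaussian multiple access channel with independent Gaussian codebooks, at rates inside its capacity region. The singletons are then decodable with vanishing error probability [15, Ch. 15]. By Fano's inequality, the last mutual information in (10) is at least $NTR'-o(N)$.

Letting $R'\uparrow R_0$ gives

$$\limsup_{N\to\infty}\frac{I(X;Y|\mathcal C)}N\le\frac12\log\Big(1+\frac{Ld^2P}{1+TP}\Big)\le\frac12\log\Big(1+\frac{Ld^2}{T}\Big).$$

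Substituting this into the ensemble version of (6) proves (3). ∎

## IV. Energy per Bit and a Numerical Example

At rate $R$, the energy per bit is $E_{\rm b}/N_0=P\log2/(2R)$. In the regime of Theorem 1, fix $c>0$ and let $R=c\kappa\log d/(2L)$, so that $c=1$ is the plateau. Inverting $\Phi$ gives the minimum over all codes:

$$\frac{E_{\rm b}}{N_0}=\begin{cases}d^{\,c-2+o(1)},&0<c<1,\\ d^{\,c+o(1)},&1<c\le2,\\ d^{\,3c-4+o(1)},&c\ge2.\end{cases}$$

The minimum energy thus jumps by a factor of about $d^2$ as $c$ crosses one. For $c>1$, either term of (3) can reach $R$ only if $\log(1+TP)=\Omega(d\log d)$. The Gaussian ensemble then needs $E_{\rm b}/N_0\ge e^{\Omega(d\log d)}$.

The separation is also visible at finite $d$, still with $N\to\infty$. Take $\epsilon=0.05$ as in [4], with $L=1$, $d=2000$, and $T=100$. With $\ell=b=r=1$ and $q=2000$, the right side of (5) is

$$3.776+4.719-0.411-1.459\approx6.62 .$$

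By (4) and (9), the rate of $6.6$ nats is achievable at $P=66.1$ dB. At the same rate, (3) forces $\log(1+100P)\ge1320$ for the Gaussian ensemble, that is, $P>5700$ dB.

## V. Conclusion

We found the first-order TUMA capacity for two-level types whose singleton mass is below the error target. Gaussian codewords, some of them muted, are first-order optimal up to $LP=d$. Beyond that point, aligning the singletons gives an exponential energy gain over the Gaussian ensemble, and the converse shows that our construction attains the best energy exponent.

The gain occurs at large blocklength and high spectral efficiency, so it does not revise the finite-blocklength values reported in [4]. Profiles with more than two levels are not covered.

## Appendix A: Proof of Lemma 1

Let $p_i$ be the probability that $W_i$ lies in the support of $\psi(Y)$. One minus the total variation equals $\sum_m\min\{n_m,\psi(Y)_m\}/K_{\rm a}$. The messages are distinct with probability at least $1-M_{\rm a}^2/M$, and given this event they follow the model of Section II. Hence

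$$d\sum_{i\le L}p_i+\sum_{i>L}p_i\ge K_{\rm a}\big(1-\epsilon-M_{\rm a}^2/M\big).$$

Fano's inequality for lists of size $M_{\rm a}$ gives $p_i\log(M/M_{\rm a})\le I(W_i;Y)+\log2$. By independence of the messages,

$$\sum_{i\le L}I(W_i;Y)\le I(X;Y)$$

and

$$\sum_{i>L}I(W_i;Y)\le I(W_{L+1},\dots,W_{M_{\rm a}};Y|X)\le\tfrac N2\log(1+TP).$$

Combining these bounds proves the claim. For the ensemble, condition every mutual information on the codebook. The last bound needs only the average power. ∎

## Appendix B: Proof of Lemma 2

Write $S=S_\alpha$ and $V=dX+S$, so that $\mathcal I=F_V(1)-F_S(1)$. Let $J$ denote the Fisher information matrix. We use three standard facts about Gaussian-smoothed vectors with finite second moments [16], [17].

- **(F1)** If $0\prec\Gamma_1\preceq\Gamma_2$, then $0\le F_A(\Gamma_1)-F_A(\Gamma_2)\le\frac12\log(\det\Gamma_2/\det\Gamma_1)$.
- **(F2)** The gradient of $\Gamma\mapsto h(A+Z_\Gamma)$ is $\frac12J(A+Z_\Gamma)$.
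- **(F3)** We have $J(B)\succeq\operatorname{Cov}(B)^{-1}$. Adding an independent vector does not increase $J$. A sum of $j$ independent copies of $B$ has Fisher information at most $J(B)/j$.

By (F3), $J(S+Z_{j\Gamma})\preceq J(X+Z_\Gamma)/j$ for $j\in[\alpha]$. Integrating (F2) along the segment from $\Gamma_1$ to $\Gamma_2\succeq\Gamma_1$ yields

$$F_X(\Gamma_1)-F_X(\Gamma_2)\le F_S(j\Gamma_1)-F_S(j\Gamma_2),\qquad j\in[\alpha]. \tag{11}$$

*Step 1: A contraction of Fisher information.* Let $A_1,\dots,A_4$ be independent copies of $A$, and let $0\le\lambda\le1$. We claim that

$$J(A+Z_\Gamma)\preceq\lambda\Gamma^{-1}\ \Longrightarrow\ J(A_1+\dots+A_4+Z_{2\Gamma})\preceq\frac{\lambda(1+\lambda)}2\,(2\Gamma)^{-1}. \tag{12}$$

The proof projects score functions, as in [18], but needs a spectral gap only for the Gaussian noise.

By a linear change of variables, assume $\Gamma=\mathsf I$. Let $G,G_1,G_2$ be independent standard Gaussian vectors, let $J=J(A+G)$, and fix $v\in\mathbb R^N$. The score of $A+G$ is $-\mathbb E[G|A+G]$. So $f(A,G)=\mathbb E[v^{\mathsf T}G|A+G]$ satisfies $\mathbb Ef=0$, $\mathbb Ef^2=v^{\mathsf T}Jv$, and $\mathbb E[fG]=Jv$. Decompose it orthogonally as

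$$f(A,G)=(Jv)^{\mathsf T}G+f_1(G)+f_2(A,G),$$

where $f_1$ contains only Hermite polynomials of degree at least two and $\mathbb E[f_2|G]=0$. Then $\mathbb Ef_1^2+\mathbb Ef_2^2=v^{\mathsf T}(J-J^2)v$.

Let $Y_*=A_1+\dots+A_4+G_1+G_2$. The negative score of $Y_*$ in direction $v$ equals $\mathbb E[v^{\mathsf T}G_j|Y_*]=\mathbb E[f(A_i,G_j)|Y_*]$ for all $i,j$. Average over $(i,j)=(1,1),(2,1),(3,2),(4,2)$. Since $Y_*$ depends on $(G_1,G_2)$ only through their sum, the negative score is the conditional expectation, given $Y_*$, of

$$\tfrac12(Jv)^{\mathsf T}(G_1+G_2)+\mathbb E[f_1(G_1)|G_1+G_2]+\tfrac14\sum_{(i,j)}f_2(A_i,G_j).$$

These three terms are orthogonal, and their second moments are as follows.

- The first has second moment $\frac12v^{\mathsf T}J^2v$.
- The second has second moment at most $\frac14\mathbb Ef_1^2$, because conditioning on $G_1+G_2$ multiplies the squared norm of the degree-$k$ Hermite component by $2^{-k}$.
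- The third has second moment $\frac14\mathbb Ef_2^2$, because its four summands are independent and centered given $(G_1,G_2)$.

Therefore $J(Y_*)\preceq\frac12J^2+\frac14(J-J^2)=\frac14(J+J^2)$, which proves (12).

The map $\lambda\mapsto\lambda(1+\lambda)/2$ multiplies $\lambda/(1-\lambda)$ by $(1+\lambda)/(2+\lambda)\le2/3$. Set $\eta=1/\log_2\alpha\le1/4$. Starting from $1-\eta$, the iterates fall below $\eta$ after $j_0=O(\log\log\alpha)$ steps.

*Step 2: Bounding the covariance.* Let $Q_0=\eta\alpha-1\ge\eta\alpha/2$ and $\Gamma_0=\mathsf I+\operatorname{Cov}(X)/Q_0$. By (F1),

$$\mathcal I\le F_V(\Gamma_0)-F_S(\Gamma_0)+\tfrac12\log\det\Gamma_0,$$

and, by concavity of the logarithm,

$$\tfrac12\log\det\Gamma_0\le\tfrac N2\log(1+Q/\alpha)+\tfrac N2\log(2/\eta).$$

The difference $F_V(\Gamma_0)-F_S(\Gamma_0)$ is the value of $\mathcal I$ for $\Gamma_0^{-1/2}X$, whose covariance is at most $Q_0\mathsf I$. So it suffices to prove

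$$\mathcal I\le\tfrac N2\log(d^2/\alpha)+(j_0+2)N\quad\text{when }\operatorname{Cov}(X)\preceq Q_0\mathsf I. \tag{13}$$

*Step 3: A noise covariance adapted to $X$.* We construct $\Gamma$ with $\mathsf I\preceq\Gamma\preceq\alpha\mathsf I$ such that

$$F_X(\Gamma)\le N\log2 \tag{14}$$

and

$$h(S+Z_{\alpha\Gamma})-h(S+Z_\alpha)\le(j_0+1)N. \tag{15}$$

Let $B=X+G$, so that $\operatorname{Cov}(B)\preceq\eta\alpha\mathsf I$. For $\Gamma\succ0$, define

$$\Psi(\Gamma)=F_B(\Gamma)+\tfrac\eta2\log\det\Gamma .$$

In terms of the eigenvalues $g_i$ of $\Gamma$, we have $\Psi(\Gamma)\ge\frac12\sum_i[\log(1+1/g_i)+\eta\log g_i]$. Each summand is positive and diverges as $g_i\to0$ or $g_i\to\infty$. So $\Psi$ has a minimizer $\Gamma$, and (F2) gives

$$J(B+Z_\Gamma)=(1-\eta)\Gamma^{-1}. \tag{16}$$

By (F3), the left side lies between $(\operatorname{Cov}(B)+\Gamma)^{-1}$ and $(\mathsf I+\Gamma)^{-1}$. Inverting gives $(1-\eta)\mathsf I\preceq\eta\Gamma\preceq(1-\eta)\operatorname{Cov}(B)$, and hence $\mathsf I\preceq\Gamma\preceq\alpha\mathsf I$. Now (14) follows from

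$$F_X(\Gamma)\le F_B(\Gamma)\le\Psi(\Gamma)\le\Psi(\alpha\mathsf I)\le N\log2 .$$

For (15), let $B_k$ be a sum of $k$ independent copies of $B$. Note that $B_\alpha$ has the law of $S+Z_\alpha$. Applying (12) $j_0$ times to (16) gives

$$J(B_{4^{j_0}}+Z_{2^{j_0}\Gamma})\preceq\eta\,(2^{j_0}\Gamma)^{-1}.$$

Suppose $j_0\le j\le\log_2\alpha-j_0$. Summing $2^{j-j_0}$ copies of this vector uses $2^{j+j_0}\le\alpha$ copies of $B$. So (F3) gives $J(B_\alpha+Z_{2^j\Gamma})\preceq\eta(2^j\Gamma)^{-1}$, and then (F2) gives

$$h(B_\alpha+Z_{2^{j+1}\Gamma})-h(B_\alpha+Z_{2^j\Gamma})\le\eta N/2 .$$

These values of $j$ contribute at most $N/2$ in total. There are at most $2j_0$ other values in $\{0,\dots,\lfloor\log_2\alpha\rfloor\}$, and for each of them the same increment is at most $N/2$. Finally, $h(B_\alpha+Z_\Gamma)-h(B_\alpha)\le\operatorname{tr}\Gamma/(2\alpha)\le N/2$. Adding these increments proves (15), since $h(S+Z_{\alpha\Gamma})\le h(B_\alpha+Z_{t\Gamma})$ for $t\ge\alpha$.

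*Step 4: Comparing signal and interference.* By (F1),

$$\mathcal I\le\tfrac N2\log\alpha+[F_V(\alpha)-F_S(\alpha)]-[F_S(1)-F_S(\alpha)]. \tag{17}$$

Using (15), data processing, and (F1), in this order,

$$\begin{aligned}F_V(\alpha)-F_S(\alpha)&\le h(V+Z_{\alpha\Gamma})-h(S+Z_{\alpha\Gamma})+(j_0+1)N\\&\le F_X(\alpha\Gamma/d^2)+(j_0+1)N\\&\le F_X(\Gamma/\alpha)+N\log(d/\alpha)+(j_0+1)N.\end{aligned} \tag{18}$$

Since $\Gamma/\alpha\preceq\mathsf I\preceq\Gamma$, we can apply (11) once with $j=\alpha$ and once with $j=1$:

$$F_X(\Gamma/\alpha)-F_X(1)\le F_S(\Gamma)-F_S(\alpha),$$

$$F_X(1)-F_X(\Gamma)\le F_S(1)-F_S(\Gamma).$$

Adding these and using (14) gives $F_X(\Gamma/\alpha)\le F_S(1)-F_S(\alpha)+N\log2$. Together with (17) and (18), this proves (13). ∎

## Appendix C: Proof of Lemma 3

*Step 1: A discrete inequality.* We first show that, for finitely supported $X\in\mathbb Z^N$,

$$H(dX+S_\alpha)-H(S_\alpha)\le(1+\delta)\big(H(S_\alpha)-H(X)\big). \tag{19}$$

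As in [11]–[13], we reduce the dilation factor by repeated halving. To obtain the leading constant one, we arrange for the costs of the halvings to telescope.

Besides (8), we use the following form of Ruzsa's triangle inequality [19, Sec. 2]. If $B$ is independent of the possibly dependent pair $(A_1,A_2)$, then

$$H(A_1+A_2)\le H(A_1+B)+H(A_2-B)-H(B). \tag{20}$$

Let $\tilde X_1,\tilde X_2,\dots$ be independent, each distributed as the difference of two independent copies of $X$, and independent of $S_\alpha$. Let $\tilde S_k=\sum_{i\le k}\tilde X_i$. Primes denote independent copies. Set

$$f(k)=H(S_k),\quad g(k)=H(\tilde S_k),\quad \Delta_k=f(2k)-f(k),\quad D=f(\alpha)-f(1).$$

Taking $(A_1,A_2,B)=(S_k,-S_k',S_k'')$ in (20) gives $g(k)\le f(k)+2\Delta_k$. Two applications of (8) give $g((j+1)k)-g(jk)\le2\Delta_k$ for $j\ge1$. Hence

$$g(jk)\le f(k)+2j\Delta_k. \tag{21}$$

For integers $x\ge0$ and $m\ge1$, define

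$$\Theta(x,m)=\max_{a_1,\dots,a_m\in\{x,x+1\}}H\Big(S_\alpha+\sum_{i\le m}a_i\tilde X_i\Big).$$

We claim that, whenever $2k\le\alpha$,

$$\Theta(x,m)\le\Theta(\lfloor x/2\rfloor,2m)+g(2m)-g(m), \tag{22}$$

$$\Theta(x,2k)\le\Theta(\lfloor x/2\rfloor,2k)+16\Delta_k, \tag{23}$$

$$\Theta(0,2k)\le f(\alpha)+6\Delta_k. \tag{24}$$

For (22), let $y=\lceil x/2\rceil$. Apply (20) with $A_1=S_\alpha+\sum_i(a_i-y)\tilde X_i$, $A_2=y\tilde S_m$, and $B=y\tilde S_m'$. All $2m$ coefficients in $A_1+B$ lie in $\{\lfloor x/2\rfloor,\lfloor x/2\rfloor+1\}$. By symmetry of $\tilde X_i$, the cost $H(A_2-B)-H(B)$ equals $g(2m)-g(m)$, or zero if $y=0$.

For (23), apply (22) with $m=2k$, at a cost of at most $4\Delta_k$. Then, with $z=\lfloor x/2\rfloor$,

$$\begin{aligned}\Theta(z,4k)&\le H\big(S_\alpha+z\tilde S_{4k}+(z+1)\tilde S'_{4k}\big)\\&\le H\big(S_\alpha+z\tilde S_{k}+(z+1)\tilde S'_{k}\big)+2\big(g(4k)-g(k)\big)\\&\le\Theta(z,2k)+12\Delta_k .\end{aligned}$$

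The first line adds independent summands, and the second uses (8) twice.

For (24), inequality (8) gives

$$\Theta(0,2k)-f(\alpha)\le H(S_k+\tilde S_{2k})-f(k)\le g(3k)-f(k),$$

and we conclude by (21).

Let $n=\lfloor\log_2\alpha\rfloor$, $w=\lfloor\sqrt n\rfloor$, and $s=w+\lceil\log_2(d/\alpha)\rceil$. The nonnegative numbers $\Delta_k$, for $k=1,2,4,\dots,2^{n-1}$, sum to at most $D$. Among these indices there are therefore $k_1<2^{n-w}\le k_2$ with $\Delta_{k_1}\le D/(n-w)$ and $\Delta_{k_2}\le D/w$.

Start from $H(dX+S_\alpha)\le\Theta(d,1)$. Apply (22) until $m=2k_1$, then (23) $s$ times, and then (22) until $m=2k_2$. The first argument is now zero, because $2^s\cdot2k_2\ge2^{n+1}d/\alpha>d$. The costs of (22) telescope to $g(2k_2)-g(1)$, which is at most $D+4\Delta_{k_2}$ by (21) and $g(1)\ge f(1)$. With (24),

$$H(dX+S_\alpha)\le f(\alpha)+D+10\Delta_{k_2}+16s\Delta_{k_1}.$$

This proves (19) with $\delta=10/w+16s/(n-w)$, which has the stated order.

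*Step 2: Quantization.* We use the standard bound

$$H(\Lambda|Y)\le u(v), \tag{25}$$

valid when the integer variable $\Lambda$ can be estimated from $Y$ with mean squared error at most $v$. It follows by adding an independent uniform variable on $[-\frac12,\frac12]$ to $\Lambda$ and applying the maximum-entropy bound.

Return to real $X$, with $S=S_\alpha$ and $V=dX+S$. Let $\bar X$ be $dX$ rounded to a nearest integer vector. Let $\bar S$ be obtained by applying the same map to each summand of $S$ and adding the results. Put $\bar V=d\bar X+\bar S$ and $\bar{\mathcal I}=I(X;\bar V)=H(\bar V)-H(\bar S)$.

Since $\|V-\bar V/d\|_\infty\le1$,

$$\mathcal I\le\bar{\mathcal I}+I(X;V+Z|\bar V)\le\bar{\mathcal I}+h(V-\bar V/d+Z)-h(Z)\le\bar{\mathcal I}+\tfrac N2\log2 .$$

By (19) applied to $\bar X$, and because $\bar{\mathcal I}\le H(\bar X)$,

$$H(\bar S)\ge H(\bar X)+\bar{\mathcal I}/(1+\delta)\ge(2-\delta)\bar{\mathcal I}.$$

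On the other hand, $d(S+Z)$ estimates each coordinate of $\bar S$ with mean squared error at most $2d^2$. By (25),

$$H(\bar S)=I(\bar S;S+Z)+H(\bar S|S+Z)\le F_S(1)+N\log d+O(N).$$

Thus $(2-\delta)\mathcal I\le F_S(1)+N\log d+O(N)$. Adding $\mathcal I$ to both sides and using

$$\mathcal I+F_S(1)=F_V(1)\le\tfrac N2\log(1+2d^2Q)$$

completes the proof. ∎

## Appendix D: Proof of Lemma 4

We pack $r$ integer digits into $b$ coordinates. Let $e_1,\dots,e_b$ be the standard basis, set $e_{b+1}=0$, and define the invertible integer matrix $\mathsf B$ by $\mathsf Be_j=\nu e_j-e_{j+1}$. Let $\mathsf A$ be the $b\times r$ matrix whose columns are $e_1,\mathsf Be_1,\dots,\mathsf B^{r-b-1}e_1$, followed by the $b$ columns of $\mathsf B^{r-b}$. Since $\|\mathsf B\|\le\nu+1$, every column has norm at most $(\nu+1)^{r-b}$.

Let $\Pi\in\mathbb Z^r$ have i.i.d. Poisson entries of mean $q/\ell$, let $G\in\mathbb R^b$ be an independent standard Gaussian vector, and set

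$$U=(\ell d)^{-1/2}G+\sqrt d\,\mathsf A(\Pi-\mathbb E\Pi).$$

Then (4) holds. With $\ell$ popular inputs and $T$ singletons, the output is

$$Y=\sqrt d\,\mathsf A(\Lambda-\mathbb E\Lambda)+\sqrt d\,G'+\sqrt{1+a/d}\;G'',\qquad\Lambda=d\,\Pi'+\Pi''.$$

Here $\Pi'$ and $\Pi''$ have i.i.d. Poisson entries of means $q$ and $aq$, the vectors $G'$ and $G''$ are standard Gaussian, and all four are independent. The popular inputs enter through $(\Pi',G')$. Therefore

$$\begin{aligned}b\,\iota(\ell,T)&\ge I(\Pi',G';Y,\Lambda)-H(\Lambda|Y)\\&\ge\frac b2\log\Big(1+\frac{d^2}{d+a}\Big)+H(\Pi')-H(\Pi'|\Lambda)-H(\mathsf A\Lambda|Y)-H(\Lambda|\mathsf A\Lambda).\end{aligned} \tag{26}$$

By Stirling's formula, the largest atom of a Poisson law with integer mean $q$ is at most $(2\pi q)^{-1/2}$. So $H(\Pi')\ge\frac r2\log(2\pi q)$. Applying (25) to suitably shifted versions of $\Lambda/d$ and $Y/\sqrt d$ gives

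$$H(\Pi'|\Lambda)\le r\,u(aq/d^2),\qquad H(\mathsf A\Lambda|Y)\le b\,u\big(1+(d+a)/d^2\big).$$

For the last term, consider the homomorphism $x\mapsto\sum_j\nu^{j-1}x_j \bmod\nu^b$ on $\mathbb Z^b$. It vanishes on $\mathsf B\mathbb Z^b$ and maps $e_1$ to $1$. Let $i\le r-b$. Given $\mathsf A\Lambda$ and $\Lambda_1,\dots,\Lambda_{i-1}$, subtract the known digits, multiply by $\mathsf B^{-(i-1)}$, and apply the homomorphism. The result is $\Lambda_i\bmod\nu^b$. Once the first $r-b$ digits are known, $\mathsf A\Lambda$ determines the last $b$. Hence

$$H(\Lambda|\mathsf A\Lambda)\le\sum_{i\le r-b}H\big(\lfloor\Lambda_i/\nu^b\rfloor\,\big|\,\Lambda_i\bmod\nu^b\big)\le(r-b)\,u\big((d^2+a)q/d^3\big),$$

where we used (25), $\operatorname{Var}\Lambda_i=(d^2+a)q$, and $\nu^{2b}\ge d^3$. Substituting these bounds into (26) gives (5). ∎
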